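# Finding subsets maximizing minimum Steiner trees

Claude

*Autonomous unpublished manuscript*

The *Steiner-remote K-set problem* asks for $K$ nodes of an undirected graph with non-negative edge weights whose minimum Steiner tree is as heavy as possible. Halldórsson, Iwano, Katoh and Tokuyama showed that it can be approximated within 3, and that it is NP-hard to approximate within less than 4/3.

We improve both bounds. (1) Approximation within any constant less than 2 is NP-hard, already for metric graphs. (2) For every fixed $\epsilon>0$, a deterministic polynomial time local search achieves the ratio $18/7+\epsilon$, where $18/7<2.572$. (3) Exchanging at most two nodes at a time suffices for the ratio $8/3+\epsilon$. On metric graphs, the set found also retains the ratios 4 and 3 of the greedy algorithm for the spanning tree and tour versions of the problem.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with non-negative edge weights. We regard $G$ as complete by giving missing edges infinite weight. A *Steiner tree* of $P\subseteq V$ is a subtree of $G$ containing $P$. We write $St(P)$ for one of minimum weight, and $l(T)$ for the weight of a tree $T$. The graph is *metric* if its weights $d(u,v)$ are finite and obey the triangle inequality. Throughout, $2\le K\le n$.

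**Steiner-remote K-set problem:** Among the subsets $P\subseteq V$ with $|P|=K$, find one for which $l(St(P))$ is largest.

Replacing the Steiner tree by the minimum spanning tree or the shortest tour of $P$ gives the *MST-remote* and *TSP-remote* $K$-set problems. A set is a $c$-approximation if the optimum is at most $c$ times its value.

These problems were introduced by Halldórsson, Iwano, Katoh and Tokuyama [9]. Call a $K$-set $P$ in a metric graph the set of centers of a *$K$-central-circle covering* if, for some $r$, its nodes are pairwise at distance at least $r$ and every node of $V$ is within $r$ of $P$. The greedy furthest-point algorithm [5, 7] finds such a set. The main theorem of [9] says that every such set is a 4-approximation for the MST-remote problem and a 3-approximation for the Steiner-remote problem. The same argument gives 3 for the TSP-remote problem. The hardness bounds proved there are 2, 4/3 and 2, respectively.

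Later work treated other objectives, such as minimum matchings and pseudoforests [1, 2, 15]. Gupta, Nagarajan and Ravi [8] studied max-min covering problems, including Steiner problems, in connection with robust optimization. For the Steiner-remote problem in general metrics, the bounds 3 and 4/3 are those recorded in [4], and we know of no earlier improvement of either.

We narrow this gap from $[4/3,\,3]$ to $[2,\,18/7+\epsilon]$. The upper bound strengthens the main theorem of [9]: in a metric graph we find a $K$-central-circle covering whose Steiner ratio is at most $18/7+\epsilon$. The ratios for the other two problems are preserved, but not improved.

The factor 3 comes from connecting an optimal set $Q$ through *all* the centers. Our local search separates the centers well enough that a subset of them suffices. Each node of $Q$ either has a cheap connection to another node of $Q$, or is close to a very isolated center, or has a choice among several centers. These choices form a locally sparse hypergraph, which has a transversal of at most $4K/7$ centers. The centers left out pay for the longer connections that their omission causes.

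Section 2 proves the hardness result. Section 3 describes and analyzes the algorithm, using a bound on transversals proved in Section 4.

## 2 Hardness results

The 4/3 reduction of [9] creates a Steiner node for each edge of an independent set instance. We extend it by creating one for each small clique. We use the following theorem of Zuckerman [16]: for every $\gamma>0$, it is NP-hard to approximate the maximum independent set of a $\nu$-node graph within $\nu^{1-\gamma}$.

**Proposition 2.1** *For every fixed $\epsilon\in(0,1)$, approximating the Steiner-remote $K$-set of a metric graph within $2-\epsilon$ is NP-hard.*

**Proof** Let $H$ be a graph with $\nu$ nodes and independence number $\alpha\ge2$, and put $D=\lceil4/\epsilon\rceil$. We build a graph $H'$ with unit weights. Its nodes are those of $H$, together with one *hub* for each nonempty clique of $H$ of size at most $D$. A hub is adjacent to the members of its clique and to all other hubs, and there are no further edges. The instance is the shortest-path metric of $H'$. Thus $l(St(P))+1$ is the least number of nodes in a connected subgraph of $H'$ containing $P$.

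Let $K=\alpha$; since $\alpha$ is unknown, the reduction tries every $K\le\nu$. A connected subgraph containing a maximum independent set of $H$ contains a hub adjacent to each member. No hub is adjacent to two members, so the optimum is at least $2K-1$. A $(2-\epsilon)$-approximation $P$ therefore satisfies
$$l(St(P))\ge\frac{2K-1}{2-\epsilon}\ge(1+\epsilon/2)K-1 .$$

Remove disjoint $D$-cliques of $H$ from $P\cap V(H)$ as long as possible, and let $L$ be the remainder. Add to $P$ the hubs of the removed cliques and the singleton hubs of the nodes of $L$. The result is connected in $H'$, so
$$l(St(P))\le K+K/D+|L|-1 .$$
Hence $|L|\ge\epsilon K/4$.

The set $L$ has no $D$-clique, and the usual Ramsey argument finds in it an independent set of size at least $\frac12|L|^{1/(D-1)}$. Indeed, this is trivial for $D=2$. For larger $D$, if some node has at least $|L|^{(D-2)/(D-1)}$ neighbors in $L$, we recurse on them with $D-1$. Otherwise any maximal independent set of $L$ is large enough.

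In polynomial time we have thus approximated $\alpha$ within $O(\nu^{1-1/(D-1)})$, which is NP-hard. □

## 3 Approximation algorithms for the metric case

Until Corollary 3.7, $G$ is metric. Fix positive integers $h$ and $M$. For a $K$-set $P$, whose nodes we call *centers*, define
$$\rho(p)=\min_{p'\in P\setminus\{p\}}d(p,p'),\qquad r=\min_{p\in P}\rho(p),\qquad t_i=(1+i/M)\,r\quad(0\le i\le M).$$
The numbers $t_i$ are the *thresholds* of $P$. They run from $r$ to $2r$.

**Separating exchange:** Let $S\subseteq P$ and $C\subseteq V\setminus(P\setminus S)$ satisfy $|S|=|C|\le2h$, and let $P'=(P\setminus S)\cup C$. Replacing $P$ by $P'$ is a *separating exchange* if, for some threshold $t$ of $P$,

* (a) some $p\in S$ has $\rho(p)\le t$, and
* (b) every node of $C$ is at distance more than $t$ from all other nodes of $P'$.

**Exchange algorithm:** Start from any $K$-set. While a separating exchange exists, perform it and recompute the thresholds. Output the final set.

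The algorithm never computes a Steiner tree. Bounded exchanges, analyzed through Hall-type conditions on small sets, were used by Hurkens and Schrijver [11] for set packing. Here they are applied at many distance thresholds together.

**Theorem 3.1** *Let $G$ be metric, let $\epsilon>0$ be fixed, and take $h=40$ and $M=\lceil2/\epsilon\rceil$. The exchange algorithm runs in $n^{O(1)}K^{O(M)}$ time, and its output is an $(18/7+\epsilon)$-approximation of the optimal Steiner-remote $K$-set. The output is also the set of centers of a $K$-central-circle covering, and hence a 4-approximation for the MST-remote problem and a 3-approximation for the TSP-remote problem.*

The proof uses four lemmas. The first measures what is saved by connecting only some of the centers. It is a weighted form of the standard lower bound by disjoint balls, or control zones [12].

**Lemma 3.2** *Let $P$ be a $K$-set with $r>0$. For every nonempty $O\subseteq P$,*
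$$l(St(O))\le2\,l(St(P))-\sum_{p\in P\setminus O}\rho(p)-\frac12\sum_{p\in O}\rho(p).$$
*In particular, taking $O=P$, we have $l(St(P))\ge Kr/2$.*

**Proof** Regard $T=St(P)$ as a union of line segments whose lengths are the edge weights, and let $d_T$ be the distance along $T$. Let $T'$ be the smallest subtree containing $O$. Spread mass over $T$ with density 1 on $T'$ and density 2 elsewhere. The total mass is $2l(T)-l(T')$.

The balls $U_p=\{z\in T:d_T(p,z)<\rho(p)/2\}$, for $p\in P$, are pairwise disjoint, because $d_T(p,p')\ge\max\{\rho(p),\rho(p')\}$. Each contains a path of length $\rho(p)/2$ leading from $p$ toward another center. So its mass is at least $\rho(p)/2$.

We claim that the mass of $U_p$ is at least $\rho(p)$ when $p\notin O$. Let $z$ be the point of $T'$ nearest to $p$, and put $a=d_T(p,z)$. The path from $p$ to $z$ has density 2, which proves the claim if $a\ge\rho(p)/2$. Otherwise $z\in U_p$, so $z\notin O$. Then $z$ is an interior point of a path of $T'$ between two nodes of $O$. Both ends of this path lie outside $U_p$, so it has length $\rho(p)/2-a$ inside $U_p$ on each side of $z$. The mass of $U_p$ is thus at least $2a+2(\rho(p)/2-a)=\rho(p)$.

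The lemma follows by summing over the balls and using $l(St(O))\le l(T')$. □

From now on, $P$ is a $K$-set admitting no separating exchange, and $Q$ is an optimal Steiner-remote $K$-set. The two sets may intersect. Put
$$\Gamma_t(q)=\{p\in P:d(q,p)\le t\},\qquad\Gamma_t(C)=\bigcup_{q\in C}\Gamma_t(q).$$
A set is *$t$-separated* if all its pairwise distances exceed $t$.

**Lemma 3.3** *Let $t$ be a threshold, and let $C\subseteq Q$ be $t$-separated with $|C|\le2h$. Then $|\Gamma_t(C)|\ge|C|$. If equality holds, then $\rho(p)>t$ for every $p\in\Gamma_t(C)$.*

**Proof** Suppose that either statement fails. Then there is a set $S$ with $\Gamma_t(C)\subseteq S\subseteq P$ and $|S|=|C|$ that contains a center with $\rho\le t$. In the first case we enlarge $\Gamma_t(C)$, including a center with $\rho=r$. In the second we take $S=\Gamma_t(C)$.

Since $C\cap P\subseteq\Gamma_t(C)$, the set $C$ is disjoint from $P\setminus S$. Replacing $S$ by $C$ satisfies (a) and (b), a contradiction. □

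Given a threshold $t$ and a $t$-separated set $B\subseteq Q$, call $C\subseteq B$ *tight* if $|C|\le h$ and $|\Gamma_t(C)|=|C|$. The union of the tight sets may be large, but it can still be matched to well-isolated centers.

**Lemma 3.4** *Let $A$ be the union of the tight subsets of $B$. There is an injection $f:A\to P$ such that $d(q,f(q))\le t$ and $\rho(f(q))>t$ for every $q\in A$.*

**Proof** Write $\Gamma=\Gamma_t$, and list the tight sets as $C_1,C_2,\ldots$. By Lemma 3.3 and Hall's theorem, there are bijections $f_j:C_j\to\Gamma(C_j)$ with $f_j(q)\in\Gamma(q)$. All centers in $\Gamma(C_j)$ have $\rho>t$. Define $f(q)=f_j(q)$, where $j$ is the first index with $q\in C_j$. It remains to show that $f$ is injective.

Since $|C_i\cup C_j|\le2h$, Lemma 3.3 gives
$$|C_i\cup C_j|\le|\Gamma(C_i)\cup\Gamma(C_j)|=|C_i|+|C_j|-|\Gamma(C_i)\cap\Gamma(C_j)| .$$
Thus $|\Gamma(C_i)\cap\Gamma(C_j)|\le|C_i\cap C_j|$. The map $f_j$ sends $C_i\cap C_j$ injectively into $\Gamma(C_i)\cap\Gamma(C_j)$, and therefore onto it. Consequently $f_j(q)\notin\Gamma(C_i)$ for every $q\in C_j\setminus C_i$.

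If $q'$ and $q$ have first indices $i<j$, then $f(q')\in\Gamma(C_i)$ and $f(q)\notin\Gamma(C_i)$. Distinct nodes with the same first index have distinct images because each $f_j$ is injective. □

Hypergraphs below may have repeated edges. A hypergraph is *$h$-sparse* if, for $1\le j\le h$, any $j$ of its edges together contain at least $j+1$ nodes. A *transversal* is a node set meeting every edge. The next lemma is proved in Section 4.

**Lemma 3.5** *A 40-sparse hypergraph with $\nu$ nodes and $m$ edges has a transversal of size at most $(3\nu+m)/7$.*

**Proof of Theorem 3.1**

*Running time.* Consider an exchange at threshold $t_i$. By (a) and (b), the pairs of $P'$ at distance at most $t_i$ form a proper subset of the corresponding pairs of $P$. In particular $r$ never decreases, so it takes at most $n^2$ values.

While $r$ is unchanged, let $x_j$ be the number of pairs of centers at distance at most $t_j$. An exchange at $t_i$ decreases $x_i$ and increases no $x_j$ with $j<i$. So $(x_0,\ldots,x_M)$ decreases lexicographically. There are therefore at most $n^2K^{2(M+1)}$ exchanges, and each is found by enumeration in $(M+1)n^{O(h)}$ time.

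*Covering.* A node at distance more than $r$ from the output $P$ could replace a center with $\rho=r$, at threshold $t_0$. Hence every node is within $r$ of $P$, and $P$ is the set of centers of a $K$-central-circle covering. The ratios 4 and 3 follow from [9]. If $r=0$, then $l(St(Q))\le l(St(P))$ and we are done. We assume $r>0$.

*A hypergraph on the centers.* Set $A_{-1}=Q$, and carry out the following stage for $i=0,1,\ldots,M$.

1. Choose a maximal $t_i$-separated subset $B_i$ of $A_{i-1}$. *Link* each $q\in A_{i-1}\setminus B_i$ to a node of $B_i$ within distance $t_i$ of it.
2. Let $A_i$ be the union of the subsets of $B_i$ that are tight at threshold $t_i$.
3. For each $q\in B_i\setminus A_i$, create an edge $e_q=\Gamma_{t_i}(q)$.

The edges form a hypergraph $\mathcal H$ with node set $P$ and at most $K$ edges.

We show that $\mathcal H$ is $h$-sparse. Take edges $e_q$, $q\in C$, with $1\le|C|\le h$, and let $i$ be the earliest stage at which one of them was created. Then $C\subseteq B_i$ but $C\not\subseteq A_i$, so $C$ is not tight at $t_i$. By Lemma 3.3, $|\Gamma_{t_i}(C)|\ge|C|+1$. Since $\Gamma_{t_i}(q)\subseteq e_q$ for all $q\in C$, these edges contain at least $|C|+1$ nodes.

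Let $X$ be a minimum transversal of $\mathcal H$, and put
$$O=X\cup\{p\in P:\rho(p)>2r\}.$$

*Connecting $Q$ through $O$.* A *target* of $q\in Q$ is any node of $O$, or the node to which $q$ is linked, if there is one. Let $c(q)$ be the least threshold $t$ such that $q$ has a target within distance $t$.

This is well defined. If $q\in A_{i-1}\setminus A_i$, then either $q$ is linked at stage $i$ or $X$ meets $e_q$, so $c(q)\le t_i$. If $q\in A_M$, Lemma 3.4 supplies a center within $t_M=2r$ of $q$ that has $\rho>2r$, and this center belongs to $O$.

Join each $q\in Q$ to a nearest target. A link made at stage $i$ ends at a node that is linked at a later stage or not at all. Following targets from any node of $Q$ therefore leads to $O$. In particular $O\ne\emptyset$, and
$$l(St(Q))\le l(St(O))+\sum_{q\in Q}c(q).\tag{1}$$

If $c(q)>t_i$, then $q\in A_i$ and $\Gamma_{t_i}(q)\cap O=\emptyset$. The injection of Lemma 3.4 for stage $i$ thus shows that
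$$|\{q\in Q:c(q)>t_i\}|\le|\{p\in P\setminus O:\rho(p)>t_i\}| .$$
Consecutive thresholds differ by $r/M$. Multiplying by $r/M$ and summing over $0\le i<M$, we get
$$\sum_{q\in Q}\bigl(c(q)-r\bigr)\le\sum_{p\in P\setminus O}\bigl(\rho(p)-r\bigr)+\frac{Kr}{M}.\tag{2}$$

Substitute (2) and Lemma 3.2 into (1). The terms $\rho(p)$ with $p\notin O$ cancel, leaving
$$l(St(Q))\le2\,l(St(P))+\sum_{p\in O}\Bigl(r-\frac{\rho(p)}2\Bigr)+\frac{Kr}{M}.$$
A term of the sum is at most $r/2$ if $p\in X$, and is negative otherwise. Since $Kr/2\le l(St(P))$,
$$l(St(Q))\le\Bigl(2+\frac{|X|}{K}+\frac2M\Bigr)\,l(St(P)).\tag{3}$$

So far $h$ has been arbitrary. For $h=40$, Lemma 3.5 gives $|X|\le4K/7$, and the factor in (3) is at most $18/7+\epsilon$. □

Theorem 3.1 exchanges up to 80 nodes at once. Much smaller exchanges already beat the ratio 3.

**Corollary 3.6** *On a metric graph, the exchange algorithm with $h=1$ and $M=\lceil2/\epsilon\rceil$, which exchanges at most two nodes at a time, finds an $(8/3+\epsilon)$-approximation of the optimal Steiner-remote $K$-set.*

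**Proof** A 1-sparse hypergraph with $\nu$ nodes and $m$ edges has a transversal of size at most $(\nu+m)/3$. Indeed, if a node lies in two edges, we take it, delete it with its edges, and use induction. Otherwise the edges are disjoint and have at least two nodes each, so $m\le(\nu+m)/3$ nodes suffice. Hence $|X|\le2K/3$ in (3). □

**Corollary 3.7** *For every fixed $\epsilon>0$, the Steiner-remote $K$-set of any undirected graph with non-negative weights can be approximated within $18/7+\epsilon$ in deterministic polynomial time.*

**Proof** If the edges of finite weight do not connect $G$, then any $K$-set meeting two of their components is optimal. Otherwise, as in [9], we pass to the shortest-path metric. This changes no value $l(St(P))$, and Theorem 3.1 applies. □

## 4 Transversals of sparse hypergraphs

Transversal bounds linear in the numbers of nodes and edges are classical; see Chvátal and McDiarmid [3]. For graphs, Lemma 3.5 gives an independent set of size at least $(4\nu-m)/7$. Bounds of this form are known for triangle-free graphs of maximum degree three [10]. We need a version with edges of arbitrary sizes.

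A family of edges is a *hyperforest* if one can choose a pair of distinct nodes from each edge so that the pairs are distinct and form a forest. Such a forest *represents* the family. We use two known facts; see also [6].

* (Lovász [14]) A family $F$ is a hyperforest if and only if every nonempty $F'\subseteq F$ satisfies $|\bigcup F'|\ge|F'|+1$.
* (Lorea [13]) The hyperforests of a hypergraph are the independent sets of a matroid on its edges.

**Proof of Lemma 3.5** If a node lies in at least four edges, we put it in the transversal and delete it with its edges. This preserves sparsity and lowers $3\nu+m$ by at least 7. By induction, we may assume that every node lies in at most three edges.

Let $F$ be a largest hyperforest, represented by a forest $R$ on the whole node set. The maximality of $|F|$ has the following consequence.

($*$) If a hyperforest $F^*$ is represented by a forest whose components have the same node sets as those of $R$, then every edge outside $F^*$ lies within one component.

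Indeed, $|F^*|=|F|$, and an edge meeting two components could be added to $F^*$.

Assign each edge of $F$ to the component containing its pair. Assign every other edge to the component containing it. Consider a component $W$ with $w$ nodes and $m_W$ assigned edges. It suffices to meet these edges with at most $(3w+m_W)/7$ nodes. Each of them has at least two nodes in $W$, so
$$2m_W\le3w.\tag{4}$$

If all assigned edges belong to $F$, then $m_W=w-1$. The smaller class of a 2-coloring of the tree $R[W]$ meets them all, and its size is at most $\lfloor w/2\rfloor\le(4w-1)/7$.

Now suppose that some edge $e\notin F$ lies in $W$. By Lovász's theorem, there is $F'\subseteq F$ such that the union $Z$ of $F'\cup\{e\}$ has at most $|F'|+1$ nodes. Sparsity forces $|F'|\ge40$. The pairs of $F'$ form a forest with $|F'|$ edges on $Z$, and hence a spanning tree of $Z$. So $Z\subseteq W$ and $w\ge41$.

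*Cutting into pieces.* The tree $R[W]$ has maximum degree at most three. In any subtree with at least 41 nodes, the largest branch at a centroid has at least 14 nodes and at most half of all the nodes. By repeatedly cutting off such branches, we partition $R[W]$ into $s$ subtrees, called *pieces*, each with between 14 and 40 nodes. Thus $s\le w/14$.

*Rebuilding each piece.* For a piece with node set $Y$, let $F_Y$ consist of the $|Y|-1$ edges of $F$ whose pairs lie in $Y$. Let $I_Y$ consist of all edges of the hypergraph contained in $Y$. Since $|Y|\le40$, sparsity gives $|I_Y|<|Y|$. Sparsity and Lovász's theorem then show that $I_Y$ is a hyperforest.

Intersect each edge of $I_Y\cup F_Y$ with $Y$. In the matroid of the resulting hypergraph, $F_Y$ is a basis and $I_Y$ is independent. Extend $I_Y$ to a basis $F_Y^*$. It is represented by a spanning tree $R_Y$ of $Y$.

An edge of $I_Y$ that belongs to $F$ belongs to $F_Y$, so these changes do not interfere with one another. Replacing $F_Y$ by $F_Y^*$ in every piece gives a hyperforest $F^*$ as in ($*$).

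Exactly $w-s$ of the edges assigned to $W$ lie in the families $F_Y^*$. Each of the other $m_W-w+s$ meets at least two pieces of $W$. This is clear for the edges of $F$ whose pairs were cut. Any remaining edge is outside $F^*$, so it lies in $W$ by ($*$). It cannot lie in one piece $Y$, since $I_Y\subseteq F^*$.

*Choosing the nodes.* Independently for each piece, select one of the two color classes of $R_Y$ uniformly at random. The selected nodes meet every edge of every $F_Y^*$, and their expected number is $w/2$. An edge meeting two pieces is missed with probability at most $1/4$. We add one node for each missed edge assigned to $W$. The expected total is at most
$$\frac w2+\frac{m_W-w+s}{4}\le\frac{15w+14m_W}{56}\le\frac{24w+8m_W}{56}=\frac{3w+m_W}{7},$$
where the second inequality follows from (4). Some outcome is no larger than this expectation. Summing over the components proves the lemma. □

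## 5 Concluding remarks

Unless P = NP, the approximation threshold of the Steiner-remote $K$-set problem lies between 2 and $18/7$. We do not claim that either bound is tight. By (3), a better transversal bound for $h$-sparse hypergraphs, for any constant $h$, would improve the ratio at once. This alone cannot go below $5/2$, since a long even cycle on $K$ nodes is $h$-sparse and needs $K/2$ nodes in a transversal.

The running time in Theorem 3.1 is a polynomial of high degree, and a fast algorithm with a comparable ratio would be useful. In particular, our results do not determine the Steiner ratio of the greedy furthest-point algorithm. Another natural question is whether the ratio 3 for the TSP-remote problem can be lowered as well.
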